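# On-line Sparsification from Kernel Values: Nearly Tight Memory Bounds for Insertion-Only Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines, up to logarithmic factors, the memory needed to improve on the coherence criterion. It concerns rules that see only the kernel values between the new sample and the atoms, and never remove an atom. On every fixed input sequence, all discarded samples must have squared error at most ε, except with probability β. Consider N unit-norm samples within squared distance ε/100 of an r-dimensional subspace, with ε bounded away from 1, r and 1/β large, and N ≤ min{1/β, eʳ}ᶜ for a small constant c. We prove that a rule with at most c·min{r², r ε⁻² ln(1/β)} bits can be forced to keep all N samples with probability 0.9. A deterministic rule of this kind thus needs either quadratic memory or an exponential dictionary. Conversely, for 0 < β ≤ 1/N, kernel LMS filters trained on random signs give expected order O(r ε⁻¹ ln N) with O(r ε⁻² ln(1/β) ln²N) bits.**

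## I. Introduction

On-line kernel methods control the model order by keeping a dictionary of past samples. The approximate linear dependence (ALD) criterion [2] discards a sample when it is close to the span of the dictionary. Its time and memory are quadratic in the order, as are those of on-line leverage score sampling [3]. The coherence criterion [1], [4] compares the sample with one atom at a time, at linear cost. Its error bounds were extended to other linear-cost criteria in [5]. These costs, however, are measured against an order that the rule itself chooses. At equal accuracy, data close to an $r$-dimensional subspace give about $r$ atoms with ALD, and possibly exponentially many with coherence.

We ask what lies between these extremes, for rules that use only sample-to-atom kernel values and never remove atoms. Among deterministic rules with a fixed error guarantee $\epsilon<1$, nothing does: with fewer than $cr^2$ bits, the order can be forced up to $e^{cr}$. Randomization changes the picture when the inputs are fixed in advance. For a failure probability $\beta$ below a suitable negative power of the number of samples, itself at most $e^{cr}$, the threshold becomes
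$$\min\{r^2,\ r\epsilon^{-2}\ln(1/\beta)\}.$$
A constant factor below it, a rule can be prevented from discarding anything. A polylogarithmic factor above it, an order nearly linear in $r$ is attainable at fixed $\epsilon$.

The closest lower bounds we know concern sketches. A positive semidefinite quadratic form on $\mathbb R^r$ requires $\Omega(r^2)$ bits if all queries must be answered, and $\Omega(r/\epsilon^2)$ bits if each query may fail with constant probability [6]; see also [7]. Such bounds do not by themselves constrain the order. A rule may include a difficult sample without estimating its error, and every inclusion gives it more kernel values at later instants. Our example stays difficult after exponentially many inclusions.

Section II sets up the model and the two classical criteria. The lower bound is proved in Section III and applied in Section IV. Section V gives the nearly matching algorithm.

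## II. Foundations of on-line sparsification

Let $\kappa$ be a unit-norm kernel and $\phi_n=\kappa(\cdot,\boldsymbol u_n)$. Any sequence of Euclidean unit vectors has this form, with the linear kernel. At instant $n$, the atoms are the $\phi_j$ with $j\in\mathcal J_{n-1}$. We write $\boldsymbol K$ for their Gram matrix, and $\boldsymbol h_n$ for the vector of values $\kappa(\boldsymbol u_n,\boldsymbol u_j)$. The *error* of $\phi_n$ is its squared distance to the span of these atoms.

A *rule with memory $s$* carries a state of $s$ bits from one instant to the next. Its decision and next state are arbitrary measurable functions of the state, the exact vector $\boldsymbol h_n$, the instant $n$, the set $\mathcal J_{n-1}$ and a random seed. Only the state is counted. The rule does not read the input vectors, re-evaluate the kernel between atoms, or remove atoms.

The rule is *$(\epsilon,\beta)$-accurate with horizon $N$* if, for every unit-norm kernel and every fixed sequence of at most $N$ inputs, with probability at least $1-\beta$ all discarded samples have error at most $\epsilon$.

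A sequence is *$(r,\delta)$-flat* if all its elements lie within squared distance $\delta$ of one subspace of dimension at most $r$. Throughout, $0<\epsilon<1$ and $\delta=\epsilon/100$. A rule may know $r,\epsilon,\beta$ and $N$.

The coherence criterion includes $\phi_n$ when $\|\boldsymbol h_n\|_\infty\le\mu_0$. A discarded sample has error below $1-\mu_0^2$, and a one-atom dictionary shows that this is sharp. (The value $1-\mu_0$ in [1, Proposition 4] comes from using the norm of the projection in place of its square.) The following reference points use standard volume and determinant arguments; compare [2], [8].

*Proposition 1:* There are deterministic $(\epsilon,0)$-accurate rules with the following memory, and the following order on $(r,\delta)$-flat sequences:

1. no memory, and order at most $(1+2.5/\sqrt\epsilon)^r$;
2. $O(\bar m^2\ln(\bar m/\delta))$ bits, and order at most $\bar m=\lceil r\ln(34/\epsilon)\rceil$.

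*Proof:* For the first rule, take the coherence criterion with $\mu_0^2=1-\epsilon$. Its atoms are at least $\sqrt\epsilon$ apart, so their projections onto the subspace are at least $0.8\sqrt\epsilon$ apart. Comparing volumes in the unit ball gives the bound.

For the second, store a symmetric $\hat{\boldsymbol K}$ whose entries are within $\delta/\bar m$ of those of $\boldsymbol K$. Include $\phi_n$ when $1-\boldsymbol h_n^\top(\hat{\boldsymbol K}+2\delta I)^{-1}\boldsymbol h_n>\epsilon$. If the order reaches $\bar m$, include everything from then on. We have
$$\boldsymbol K+\delta I\preceq\hat{\boldsymbol K}+2\delta I\preceq\boldsymbol K+3\delta I.$$
The left inequality gives accuracy. By the right one, each inclusion multiplies $\det(\boldsymbol K+3\delta I)$ by more than $\epsilon$. At order $m$, the trace of $\boldsymbol K$ is $m$, and flatness bounds the sum of its eigenvalues beyond the $r$-th by $\delta m$. Hence
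$$m\ln\frac{100}{3}\le r\ln\Big(1+\frac{m}{3r\delta}\Big)+\frac m3\le r\ln\frac{34}{\epsilon}+\frac{4m}{3},$$
so that $m\le\bar m/2$. ■

## III. A lower bound on the memory

We use two concentration inequalities. Let $O$ be Haar distributed on $SO(d)$, and let $D$ be 1-Lipschitz for the Frobenius norm. Then, for $z\ge0$ [9, Theorem 5.17],
$$\Pr\{D(O)\ge\mathbb E D+z\}\le e^{-(d-2)z^2/24}.\tag{1}$$
If $x\in\mathbb R^d$ is centered Gaussian with covariance at most $(M/d)I$, and $0<\zeta\le M$, then [10, Lemma 1] gives
$$\Pr\{|\,\|x\|^2-\mathbb E\|x\|^2|>\zeta\}\le2e^{-d\zeta^2/(8M^2)}.\tag{2}$$

### A. Rotated Gaussian measures

An event that is likely on average over rotations cannot be very unlikely under most of them. The proof is a blowing-up argument.

*Proposition 2:* Let $d\ge4$, let $\Pi$ be an orthogonal projector on $\mathbb R^d$, and let $0\le\eta\le\bar\eta$ with $\bar\eta\ge1$. Put $\Lambda_O=I+\eta O\Pi O^\top$. For measurable $f:\mathbb R^d\to[0,1]$, let $F(O)$ be the mean of $f$ under $\mathcal N(0,\Lambda_O)$, and $\bar F$ the Haar average of $F$. There are $\alpha\in(0,1)$ and $C_1$, depending only on $\bar\eta$, such that for every $t>0$,
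$$\bar F\le2e^{-t}+2F(O)^\alpha e^{C_1\eta^2t/d}\tag{3}$$
outside a set of Haar measure at most $e^{-t}$.

*Proof:* Let $\pi_O$ be the density of $\mathcal N(0,\Lambda_O)$, and $a=1/(2\bar\eta)$. The eigenvalues $\nu_i$ of $\Lambda_O^{-1/2}\Lambda_{O'}\Lambda_O^{-1/2}$ lie in $[(1+\bar\eta)^{-1},1+\bar\eta]$ and have product 1. Gaussian integration therefore gives
$$\ln\int\pi_{O'}^{1+a}\pi_O^{-a}=-\frac12\sum_i\big[\ln(1-a(\nu_i-1))+a\ln\nu_i\big].$$
The bracket is smooth on this interval, and it vanishes at $\nu_i=1$ together with its derivative. The right-hand side is thus at most a constant times
$$\sum_i(\nu_i-1)^2\le\|\Lambda_{O'}-\Lambda_O\|_F^2\le4\eta^2\|O'-O\|_F^2.$$
With $\alpha=a/(1+a)$, Hölder's inequality and $f\le1$ yield
$$F(O')\le F(O)^\alpha\exp\big(C'\eta^2\|O'-O\|_F^2\big),\tag{4}$$
where $C'$ depends only on $\bar\eta$.

We may assume $\bar F>2e^{-t}$. The closed set $W=\{F\ge\bar F/2\}$ then has measure at least $\bar F/2>e^{-t}$. Let $D$ be the distance to $W$, and $z=\sqrt{24t/(d-2)}$. Applying (1) to $-D$ gives $\mathbb ED\le z$. Applying it to $D$ gives $D\le2z$ outside a set of measure at most $e^{-t}$. Now take for $O'$ in (4) a nearest point of $W$. ■

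### B. A sequence that cannot be sparsified

*Proposition 3:* Fix $\bar\epsilon\in(0,1)$. There are $c,C>0$, depending only on $\bar\epsilon$, with the following property. Let $\epsilon\le\bar\epsilon$, suppose that $\lambda=\min\{\ln(1/\beta),r\}\ge C$, and put
$$S=c\min\{r^2,\ r\epsilon^{-2}\ln(1/\beta)\}.$$
Consider any $(\epsilon,\beta)$-accurate rule with horizon $N$ and memory $s\le S$.

(a) If $N\le e^{c\lambda}$, there is an $(r,\epsilon/200)$-flat sequence of $N$ unit vectors on which, with probability at least $0.9$, the rule includes every sample.

(b) If $N\le S$, there is an $(r,\epsilon/200)$-flat sequence of at most $N$ unit vectors on which the expected order is at least $0.9N$.

The samples will be Gaussian with a hidden anisotropy. We compare each of them with an impostor that has a large error, but whose kernel values the rule cannot tell apart. The factor $\epsilon^{-2}$ comes from giving the two a common Gaussian component, in the spirit of the correlation shift of [11].

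*Proof:* All constants depend only on $\bar\epsilon$. Put $d=r-1$. In Steps 1–4 we assume $\epsilon\ge\bar\epsilon\sqrt{\lambda/r}$, so that $\epsilon^2d\ge\bar\epsilon^2\lambda/2$, and construct $(d,\epsilon/200)$-flat sequences.

*Step 1: the samples.* Let $\theta=(1-\bar\epsilon)/8$ and $\zeta=\theta\epsilon/50$. Since $d$ is large, there is a projector $\Pi$ of rank $pd$ with $\theta^2\le p\le2\theta^2$. Set
$$\Sigma=I-\Pi+\Pi/\theta,\qquad T=\operatorname{tr}\Sigma\in[d,(1+2\theta)d],\qquad\tau^2=(1-\zeta)/T.$$
Independently draw a Haar rotation $O$ and standard Gaussian vectors $g_1,\dots,g_N$. Put $x_n=\tau\Sigma^{1/2}O^\top g_n$.

Call $x_n$ *regular* if $1-2\zeta\le\|x_n\|^2\le1$. By (2), this fails with probability at most $2e^{-c_2\lambda}$, for a constant $c_2\in(0,1]$. Irregular vectors are skipped. A regular one is presented to the rule as
$$\phi_n=\big(x_n,\sqrt{1-\|x_n\|^2}\,e_n\big)\in\mathbb R^d\oplus\mathbb R^N,\tag{5}$$
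where $e_n$ is the $n$-th basis vector. The presented sequence is flat because $2\zeta\le\epsilon/200$.

Fix $n$. Let $B_n$ be the event that $x_1,\dots,x_{n-1}$ were all regular and included, and let $\sigma$ be the resulting state. Given the seed and $g_1,\dots,g_{n-1}$, both $B_n$ and $\sigma$ are determined by $O$.

If the next sample has first component $x=\tau\Sigma^{-1/2}O^\top y$, its kernel values are $\tau^2g_j^\top y$. On $B_n$, it is therefore discarded exactly when $y\in A_\sigma$, where the family of sets $(A_\sigma)$ does not depend on $O$.

For the true sample, $y=O\Sigma O^\top g_n$. Given $O$, we may generate it instead as
$$y=v+\sqrt{1-\theta}\,\xi,\qquad v\sim\mathcal N\big(0,O[\Sigma^2-(1-\theta)I]O^\top\big),$$
with $\xi$ an independent standard Gaussian vector.

*Step 2: the impostor.* Define $\eta$ by
$$\frac{p\eta}{1+p\eta}=\frac{\epsilon}{1-6\theta}.$$
Since $\epsilon\le1-8\theta$, we have $0<\eta\le\epsilon/(2\theta^3)$. Given $O$, draw $w\sim\mathcal N(0,\Lambda_O)$ independently, and put
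$$y^*=v+\sqrt{1-\theta}\,\|\xi\|\frac{w}{\|w\|},\qquad x^*=\tau\Sigma^{-1/2}O^\top y^*.$$
Let $\tilde x$ be the Gaussian vector obtained from $x^*$ by replacing $\|\xi\|/\|w\|$ with $(1+p\eta)^{-1/2}$. Using $\Sigma^{-1}=I-(1-\theta)\Pi$ and $p\le\theta$, we find
$$\mathbb E\|\tilde x\|^2=\tau^2\Big[T-(1-\theta)^2(1-p)d\,\frac{p\eta}{1+p\eta}\Big]\le1-\frac{1-5\theta}{1-6\theta}\,\epsilon\le1-(1+\theta)\epsilon.$$
Decrease $c_2$ if needed. By (2), the quantities $\|\tilde x\|^2$, $\|\xi\|^2/d$ and $\|w\|^2/d$ are all within $\zeta$ of their means, except with probability $6e^{-c_2\lambda}$. In that case $\|x^*-\tilde x\|\le2\zeta$, and so $\|x^*\|^2<1-\epsilon$.

Complete $x^*$ as in (5). Its component along $e_n$ has squared norm above $\epsilon$ and is orthogonal to all earlier samples, so discarding it is a failure. The modified sequence is independent of the seed. Accuracy therefore implies
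$$\Pr\{B_n,\ y^*\in A_\sigma\}\le\beta+6e^{-c_2\lambda}\le7e^{-c_2\lambda}.\tag{6}$$

*Step 3: the comparison.* Condition on the seed and $g_1,\dots,g_{n-1}$. For each fixed pair $(\sigma,v)$, apply Proposition 2, with $\bar\eta=1/(2\theta^3)$, to
$$f(w)=\Pr\nolimits_\xi\{v+\sqrt{1-\theta}\,\|\xi\|w/\|w\|\in A_\sigma\}.$$
Then $F_{\sigma,v}(O)$ is the probability that $y^*\in A_\sigma$, given $O$ and $v$. Averaging over rotations makes $w/\|w\|$ uniform on the sphere. Hence
$$\bar F_{\sigma,v}=\Pr\nolimits_\xi\{v+\sqrt{1-\theta}\,\xi\in A_\sigma\},$$
which is the probability that $y\in A_\sigma$, given $O$ and $v$.

Let $E_{\sigma,v}$ be the set of rotations violating (3). The actual $\sigma$ and $v$ depend on $O$, but only to a limited extent. There are at most $2^s$ states. The covariance of $v$ has its spectrum in $[\theta,\theta^{-2}]$, so for every $O$ the density of $v$ is at most $(2\pi\theta)^{-d/2}e^{-\theta^2\|v\|^2/2}$. This majorant has integral $\theta^{-3d/2}$. By Fubini's theorem,
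$$\Pr\{O\in E_{\sigma,v}\text{ for some state }\sigma\}\le2^s\theta^{-3d/2}e^{-t}.$$
Take $t=s+\frac32d\ln(1/\theta)+\lambda$. The last probability is then at most $e^{-\lambda}$. Moreover, $s\le cr\lambda/\epsilon^2$ gives $C_1\eta^2t/d\le C_2(c\lambda+1)$, with $C_2$ independent of $c$.

Now integrate (3) over $B_n$ and remove the conditioning. Jensen's inequality and (6) give
$$\Pr\{B_n,\ y\in A_\sigma\}\le3e^{-\lambda}+2e^{C_2(c\lambda+1)}(7e^{-c_2\lambda})^\alpha\le C_3e^{-\alpha c_2\lambda/2},\tag{7}$$
provided $c\le\alpha c_2/(2C_2)$.

*Step 4: the order.* Consider the first vector that is irregular or discarded. By (7), the probability that there is one is at most $N(C_3+2)e^{-\alpha c_2\lambda/2}$. For $N\le e^{c\lambda}$, $c\le\alpha c_2/4$ and $C$ large, this is below $0.1$. Fixing a suitable realization of the sequence proves (a).

For (b), omit the event $B_n$. Enlarge $\sigma$ to record whether each earlier vector was skipped, discarded or included. It now takes at most $2^s3^N\le2^{3S}$ values. Steps 1–3 apply with $3S$ in place of $s$, so (7) still holds after dividing $c$ by 3. Each $x_n$ is then included with probability at least $0.9$. Sum over $n$ and fix a realization.

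*Step 5: small $\epsilon$.* Suppose $\epsilon<\epsilon'=\bar\epsilon\sqrt{\lambda/r}$, and put $\gamma=\epsilon/\epsilon'$. Present each unit vector $\phi$ to the rule as $(\sqrt{1-\gamma},\sqrt\gamma\,\phi)$. The new kernel values are affine functions of the old ones, and each new error is at least $\gamma$ times the old error. The composed rule is therefore $(\epsilon',\beta)$-accurate. We have $S=cr^2$ for both $\epsilon$ and $\epsilon'$, so Steps 1–4 apply to it. The map sends $(d,\epsilon'/200)$-flat sequences to $(r,\epsilon/200)$-flat ones. ■

## IV. Consequences for sparsification criteria

### A. Between coherence and ALD

For a deterministic accurate rule, $\beta=0$ and $\lambda=r$. By Proposition 3(a), at most $cr^2$ bits of memory entail a worst-case order of at least $\lfloor e^{cr}\rfloor$. Compare this with Proposition 1 at fixed $\epsilon$. The coherence criterion has the optimal order $e^{\Theta(r)}$, up to the constant in the exponent, among all such rules. The quadratic memory of ALD is needed for any subexponential order.

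A rule may also let its memory grow with the order, using at most $b\ge1$ bits per atom. Proposition 3(b) with $N=\lfloor S/b\rfloor$ then forces an expected order of at least $0.9\lfloor S/b\rfloor$. A deterministic rule with linear memory thus needs $\Omega(r^2/b)$ atoms where ALD needs $O(r)$. The quadratic cost reappears in the order.

### B. The Gaussian kernel

The obstruction persists, in high input dimension, for the kernel used in [1].

*Proposition 4:* Let $\epsilon\le1/400$. Suppose the rule is only required to be accurate for a Gaussian kernel $\exp(-\|\boldsymbol u-\boldsymbol u'\|^2/\beta_0)$ on $\mathbb R^{r+N}$. Then Proposition 3 holds with absolute constants, with $S=c\min\{r^2,r\epsilon^{-1}\ln(1/\beta)\}$, and with $(r+1,\delta)$-flat sequences of Gaussian kernel functions.

*Proof:* The previous proof uses only unit vectors $\phi\in\mathbb R^{r+N}$. Map them to $\boldsymbol u=\sqrt{\gamma\beta_0/2}\,\phi$, with $\gamma=\sqrt\epsilon/10$. The kernel becomes
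$$e^{-\gamma}\sum_{k\ge0}\frac{\gamma^k}{k!}\langle\phi,\phi'\rangle^k.$$
The terms correspond to orthogonal components of the feature vector, and the component of degree one is $\sqrt{\gamma e^{-\gamma}}\,\phi$. Projecting onto it shows that the composed rule is $(\epsilon',\beta)$-accurate for the vectors $\phi$, where $\epsilon'=10e^\gamma\sqrt\epsilon\le3/4$. Apply Proposition 3 to this rule.

Degree zero adds one dimension. Degree one leaves a squared distance of at most $\gamma e^{-\gamma}\epsilon'/200=\epsilon/200$. The higher degrees have total squared norm at most $\gamma^2/2=\epsilon/200$. ■

## V. A kernel LMS criterion

### A. Filters driven by random signs

Consider a list of unit-norm atoms $f_1,f_2,\dots$ Let $Q_j$ be the projector onto the orthogonal complement of $f_j$. Put $R_{b,m}=Q_{b+1}\cdots Q_m$, with $R_{m,m}=I$. The unit-step kernel LMS filter [12], started at position $b$ with desired responses $z_j$, is
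$$\psi_{b,b}=0,\qquad\psi_{b,j}=\psi_{b,j-1}+\big(z_j-\langle\psi_{b,j-1},f_j\rangle\big)f_j.$$
It has one coefficient per atom, and is evaluated and updated from kernel values in linear time.

The first two identities below are classical for the Kaczmarz method [13]. Potentials for products of projectors, like the one used for (9), appear in [14].

*Proposition 5:* For a unit vector $\phi$, put $a_j=\langle f_j,R_{j,m}\phi\rangle$. Then
$$\|R_{b,m}\phi\|^2=1-\sum_{b<j\le m}a_j^2,\qquad\langle\psi_{b,m},\phi\rangle=\sum_{b<j\le m}z_ja_j.\tag{8}$$
The first quantity is at least the squared distance from $\phi$ to the span of $f_1,\dots,f_m$. If the list is $(r,\delta)$-flat and $b\le m_1<m_2$, then
$$\sum_{m=m_1}^{m_2-1}\|R_{b,m}f_{m+1}\|^2\le2r+4\delta(m_2-m_1).\tag{9}$$

*Proof:* We have $R_{j-1,m}\phi=R_{j,m}\phi-a_jf_j$, and this vector is orthogonal to $f_j$. This gives the first identity, and shows that $\phi-R_{b,m}\phi$ lies in the span. Since $\psi_{b,j}=Q_j\psi_{b,j-1}+z_jf_j$, we also have
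$$\langle\psi_{b,j},R_{j,m}\phi\rangle=\langle\psi_{b,j-1},R_{j-1,m}\phi\rangle+z_ja_j.$$
Summing over $j$ gives the second identity.

Let $P$ be the projector onto the approximating subspace, and $\Phi_m=\|R_{b,m}P\|_F^2\in[0,r]$. Write $R=R_{b,m}$, $f=f_{m+1}$ and $x=\|Rf\|$. As $\|R\|\le1$ and $\|f-Pf\|\le\sqrt\delta$,
$$\Phi_{m+1}-\Phi_m=-2\langle Rf,RPf\rangle+x^2\|Pf\|^2\le-x^2+2x\sqrt\delta\le-\frac{x^2}{2}+2\delta.$$
Summing over $m$ gives (9). ■

With random signs as responses, the output power of the filter estimates $1-\|R_{b,m}\phi\|^2$. Training on random signs to measure novelty is also used in [15].

### B. The algorithm

Two difficulties remain. First, using $\epsilon^{-2}$ filters on all $r/\epsilon$ atoms would cost $r/\epsilon^3$, so we use fewer filters for older atoms. Second, a dictionary selected by a filter depends on that filter's signs. We avoid this with an on-line form of repeated halving [16], [17], in which each list is selected by other lists.

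Choose the integer $q$ with $64/\epsilon\le2^q<128/\epsilon$. For $0\le i\le q$, put
$$\eta_i=\frac{\epsilon\,2^{3i/4}}{2000},\qquad k_i=\lceil12\eta_i^{-2}\ln(2N^3/\beta)\rceil.$$

**The test of one list.** The list has its own $k_0$ independent sequences of uniform random signs. Let $m$ be its length. For each $i$ and each of the first $k_i$ sequences, maintain the filters started at the last two multiples of $2^ir$ not exceeding $m$. Each coefficient is rounded to a multiple of $N^{-5}$ when it is created.

Let $b_i$ be the largest multiple of $2^ir$ not exceeding $\max\{0,m-2^ir\}$, and let $b_{-1}=m$. These positions are non-increasing in $i$. For a sample $\phi$, let $\hat V_i$ be the average of $\langle\psi_{b_i,m}-\psi_{b_{i-1},m},\phi\rangle^2$ over the first $k_i$ sequences. The list *covers* $\phi$ if
$$\hat\rho=1-\sum_{i=0}^q\frac{\hat V_i}{1+\eta_i}\le\frac{3\epsilon}{4}.$$

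**The rule.** Keep lists numbered $0,\dots,L$, with $L=\lceil\log_2N\rceil$. A new sample starts at list $L$. At list $l$:

1. Test whether the list covers the sample.
2. Whatever the result, append the sample to the list with probability $2^{-l}$, using a fresh coin.
3. If the sample was not covered and $l>0$, pass it to list $l-1$.

The sample is included in the dictionary if it was appended to at least one list.

*Proposition 6:* Let $N\ge2$ and $0<\beta\le1/N$. There is an $(\epsilon,\beta)$-accurate rule with horizon $N$ that stores
$$O\big(r\epsilon^{-2}\ln(1/\beta)\ln N\big)$$
numbers of $O(\ln N)$ bits, and performs as many arithmetic operations per sample. On every fixed $(r,\delta)$-flat sequence, its expected order is at most $28(L+1)r/\epsilon$.

*Proof:* If $N\le28r/\epsilon$, include everything. Otherwise use the rule above. Then $q+1\le N$, $L+1\le N$ and $\eta_i<1$.

*Rounding.* Rounding a coefficient amounts to changing the corresponding $z_j$ by at most $N^{-5}$. By (8) and $\sum_ja_j^2\le1$, each output changes by at most $N^{-9/2}$. The unrounded outputs, and the differences defining $\hat V_i$, are at most $\sqrt N$ in absolute value. Thus $\hat\rho$ changes by at most $5(q+1)N^{-4}\le\epsilon/4$, and each coefficient needs $O(\ln N)$ bits. From now on, $\hat V_i$ and $\hat\rho$ denote unrounded values. A covered sample has $\hat\rho\le\epsilon$, and an uncovered one has $\hat\rho>\epsilon/2$.

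*Cost.* A filter of scale $i$ has at most $2^{i+1}r$ coefficients. Each list therefore costs
$$O\Big(\sum_ik_i2^ir\Big)=O\Big(r\epsilon^{-2}\ln(1/\beta)\sum_i2^{-i/2}\Big)$$
in stored numbers and in operations. This also accounts for the indices of its last $2^{q+1}r$ atoms, which are the only ones it consults.

*Accuracy.* Put $\rho_i=\|R_{b_i,m}\phi\|^2$, so that $\rho_{-1}=1$, and put $V_i=\rho_{i-1}-\rho_i$. The contents of list $l$, and the samples it tests, are determined by the coins and by the signs of the higher lists. They are independent of its own signs.

By (8), $\hat V_i$ is thus conditionally an average of $k_i$ independent squares of a Rademacher sum with variance $V_i$. For such averages, the tail bound of [18] gives
$$\Pr\{|\hat V_i-V_i|>\eta_iV_i\}\le2e^{-k_i\eta_i^2/12}\le\beta/N^3.$$
There are at most $N^3$ estimates. With probability at least $1-\beta$, every test therefore satisfies
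$$\rho_q\le\hat\rho\le\rho_q+2\sum_{i=0}^q\eta_i\rho_{i-1}.\tag{10}$$
A sample reaching list 0 is always appended, so a discarded sample was covered by some list. By Proposition 5, its error is at most $\rho_q\le\epsilon$.

*Order.* Consider a list of final length $M$, and sum over its atoms the quantities computed just before each was appended. The position $b_i$ takes at most $1+M/(2^ir)$ values, each on an interval of $m$. By (9),
$$\sum\rho_i\le2r+(2^{1-i}+4\delta)M.$$
This also holds for $i=-1$. Our parameters satisfy
$$2\sum_i\eta_i\le0.1,\qquad8\sum_i\eta_i2^{-i}\le0.03\epsilon,\qquad2^{1-q}\le\epsilon/32.$$
When (10) holds, we obtain
$$\sum\hat\rho\le1.1(2r+4\delta M)+(1/32+0.03)\epsilon M\le3r+\epsilon M/8.$$
At most $6r/\epsilon+M/4$ atoms of the list were then uncovered when appended.

Let $M_l$ be the final length of list $l$, and $U_l$ the number of such uncovered atoms. Failure of (10) adds at most $\beta N\le1$ in expectation, so $\mathbb EU_l\le7r/\epsilon+\mathbb EM_l/4$.

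A sample uncovered at list $l\ge1$ is appended there with probability $2^{-l}$, and to list $l-1$ with probability $2^{1-l}$. No other sample reaches list $l-1$. Hence
$$\mathbb EM_{l-1}=2\,\mathbb EU_l\le14r/\epsilon+\mathbb EM_l/2.$$
Since $\mathbb EM_L\le1$, induction gives $\mathbb EM_l\le28r/\epsilon$ for every $l$. Summing over the lists completes the proof. ■

For fixed $\epsilon$ and polynomially small $\beta$, this rule has the discard guarantee of ALD with order, memory and time per sample all linear in $r$, up to logarithmic factors. Its atoms need not be linearly independent. The constants are not tuned, and we make no claim about practical performance.

## VI. Conclusion

For insertion-only rules driven by sample-to-atom kernel values, and in the parameter range of Proposition 3(a), sparsification becomes possible at $\min\{r^2,r\epsilon^{-2}\ln(1/\beta)\}$ bits of memory, up to logarithmic factors. At fixed accuracy, a deterministic rule of this kind cannot avoid the exponential order of the coherence criterion without quadratic memory, whereas a randomized one can. The lower bound does not cover rules that remove atoms, read the input vectors, or re-evaluate the kernel between atoms. It also remains open whether the factor $\epsilon^{-1}\ln N$ in the order can be reduced with the same memory.
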